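# Exploration in Linear Bandits with Rich Action Sets: A Short Proof of the Eigenvalue Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Banerjee, Ghosh, Ray Chowdhury and Gopalan that, on a locally ellipsoidal action space, $O(\sqrt n)$ expected regret forces the least eigenvalue of the expected design matrix to be $\Omega(\sqrt n)$. The proof uses only calculus and the inequalities of Markov and Cauchy–Schwarz. It needs no matrix perturbation theory, no information inequalities and no reduction to the sphere. We make explicit a non-degeneracy condition that the original statement omits, and show that the statement is false whenever this condition fails. The same proof gives the rate $\sqrt n$ on every non-degenerate $C^2$ surface.

## 1 INTRODUCTION

A linear bandit algorithm can be judged by the reward it loses, or by what its data reveal about the unknown parameter. The design matrix $V_n$ links the two criteria. Least-squares confidence sets are ellipsoids shaped by $V_n$, so its least eigenvalue measures how well the worst direction has been explored.

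Banerjee et al. (2023) showed that on a curved action space, low regret alone forces exploration in every direction: regret $O(\sqrt n)$ implies $\lambda_{\min}(\mathbb E V_n)=\Omega(\sqrt n)$. Their proof locates the bottom eigenvector using Weyl's inequality and the Davis–Kahan theorem. It then moves the parameter along that vector, shows by trigonometry that two sets of near-optimal arms become disjoint, and applies an information inequality. This is done for spheres, transferred to ellipsoids, and finally localised.

We follow the optimal *value* instead of the near-optimal arms. For any small vector $w$, moving the parameter by one of $\pm w$ raises the optimal value by at least a constant times $\|w\|^2$. An algorithm that hardly plays in the direction $w$ can neither collect this gain nor notice the move. This holds in every direction, so no eigenvector has to be located.

**Related work.** For finitely many arms, Lattimore and Szepesvári (2017) proved asymptotic logarithmic growth of the expected design matrix. The closest later result we know is that of Güçlü and Bose (2024). They use a Bayesian Cramér–Rao inequality to show that regret $O(n^a)$ forces eigenvalue growth $\Omega(n^{1-a})$. They work with smooth, strongly convex action sets and restrict the angle between arms and surface normals. Their bound is averaged over a prior, so it does not give the theorem at a prescribed parameter. Güçlü, Bose and Birge (2026) prove high-probability growth for particular algorithms on the sphere.

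Several of our ingredients are borrowed. A perturbation of size $n^{-1/4}$ in an under-explored direction is the idea of Banerjee et al. (2023). Showing that under-exploration is unlikely under an alternative, and then changing measure, goes back to Lai and Robbins (1985). Changing measure by Cauchy–Schwarz is a standard device; see Brown and Low (1996). Abeille and Lazaric (2017) used the optimal value function to analyse Thompson sampling.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_M^2=x^\top Mx$. Unlike Banerjee et al., we do not hide logarithmic factors in $O$ and $\Omega$.

**Problem setting.** Let $\mathcal X\subset\mathbb R^d$, with $d\ge2$, be bounded, as in the original proof. In round $t$, a possibly randomised algorithm uses its past observations to pick $A_t\in\mathcal X$. Under the parameter $\vartheta$ it receives $Y_t=\langle A_t,\vartheta\rangle+\eta_t$, where the $\eta_t$ are independent standard Gaussians. Other noise variances reduce to this case by rescaling the rewards and the parameter.

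Let $\mathbb P_\vartheta$ be the law of the first $n$ rounds. The optimal value, the expected regret and the design matrix are

$$
J(\vartheta)=\sup_{x\in\mathcal X}\langle x,\vartheta\rangle,\qquad
R_n(\vartheta)=\mathbb E_\vartheta\sum_{t=1}^n\big(J(\vartheta)-\langle A_t,\vartheta\rangle\big),\qquad
V_n=\sum_{t=1}^nA_tA_t^\top .
$$

The true parameter is $\theta$, and $\bar G_n=\mathbb E_\theta V_n$.

## 2 MAIN RESULT

We first recall the action spaces of Banerjee et al. (2023).

**Definition (Locally Constant Hessian surface).** Let $f:\mathbb R^d\to\mathbb R$ be $C^2$. The level set $\mathcal X=\{f=c\}$ is an *LCH surface* with respect to $\theta$ if $\langle\cdot,\theta\rangle$ has a unique maximiser $x^*$ on $\mathcal X$, and $\nabla^2f$ is constant and positive definite near $x^*$. We call the surface *non-degenerate* if

$$
\langle\nabla f(x^*),x^*\rangle\ne0. \tag{1}
$$

**Examples.** Condition (1) says that $x^*$ is a regular point of $f$ whose tangent hyperplane misses the origin. It holds for every ellipsoid with the origin in its interior, and for every surface that agrees with such an ellipsoid near $x^*$. It fails for the sphere $\{\|x+e_1\|^2=1\}$ with $\theta=e_1$, where $x^*=0$.

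**Theorem 1.** *Let $\mathcal X$ be a non-degenerate LCH surface with respect to $\theta$. There are $\kappa,\rho>0$, depending only on $\mathcal X$ and $\theta$, with the following property. Given $C,r>0$, put*

$$
\gamma=\frac{\kappa}{24C+2},\qquad n_0=\left(\frac{12C+1}{\kappa\min(r,\rho)^2}\right)^2 .
$$

*For every $n\ge n_0$ and every algorithm such that*

$$
R_n(\vartheta)\le C\sqrt n\quad\text{whenever }\|\vartheta-\theta\|\le r, \tag{2}
$$

*we have*

$$
\lambda_{\min}(\bar G_n)\ge\gamma\sqrt n .
$$

The theorem treats each horizon separately, so $C$ may depend on $n$. Thus regret $\sqrt n\operatorname{polylog}n$ gives $\lambda_{\min}(\bar G_n)\ge\sqrt n/\operatorname{polylog}n$ for large $n$. Likewise, regret $O(n^a)$ with $\frac12\le a<1$ gives $\Omega(n^{1-a})$.

**Comparison with the statement of Banerjee et al. (2023).** In their proof, "regret $O(\sqrt n)$" means a bound that is uniform over $\|\vartheta\|\le2\|\theta\|$. This implies (2) with $r=\|\theta\|$. Some uniformity is needed, since always playing $x^*$ has zero regret at $\theta$.

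Their statement does not list (1). Their proof assumes $\nabla f(x^*)\neq0$ when it normalises the local quadratic. It also passes from centred to translated ellipsoids, although translation changes the design matrix. The next proposition shows that (1) excludes only surfaces on which the statement is false.

**Proposition 2.** *Let $\mathcal X$ be an LCH surface with respect to $\theta$ that violates (1), and let $S>\|\theta\|$. Some algorithm has $R_n(\vartheta)=O(\sqrt n\log n)$ uniformly over $\|\vartheta\|\le S$, and yet $\lambda_{\min}(\bar G_n)=O(\log^2n)$.*

The original theorem explicitly allows polylogarithmic factors in the regret, so this algorithm meets its hypothesis. Theorem 1 therefore proves that theorem on every surface where it holds. Proposition 2 is proved in Appendix B and plays no part in the proof of Theorem 1.

**Dependence on dimension.** On the unit sphere with $\|\theta\|=r=1$, we may take $\kappa=1/3$ and $\rho=1$ (Appendix A.2). Then $\gamma=1/(72C+6)$ and $n_0=(36C+3)^2$. These are the orders $1/C$ and $C^2$ of the original proof, and the dimension again enters only through $C$.

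### 2.1 Key Technique: Growth of the Optimal Value

The action space enters only through the following fact.

**Lemma 3.** *On a non-degenerate LCH surface there are $\kappa,\rho>0$ such that*

$$
J(\theta+w)\ge J(\theta)+\kappa\|w\|^2\qquad\text{whenever }\|w\|\le\rho\text{ and }\langle x^*,w\rangle\ge0 .
$$

On the unit sphere, $J$ is the Euclidean norm and the lemma follows from $\|\theta+w\|^2\ge\|\theta\|^2+\|w\|^2$. The general case takes a few lines and is given in Appendix A.1. The rest of the proof is given here in full.

*Proof of Theorem 1.* Let $w$ be any vector with

$$
\|w\|^2=\frac{12C+1}{\kappa\sqrt n}=\frac1{2\gamma\sqrt n}.
$$

It suffices to show that $w^\top\bar G_nw\ge\frac12$. Replacing $w$ by $-w$ if necessary, assume $\langle x^*,w\rangle\ge0$. Since $n\ge n_0$, we have $\|w\|\le\min(r,\rho)$. Consider the event

$$
E=\{w^\top V_nw\le1\}=\Big\{\sum_{t=1}^n\langle A_t,w\rangle^2\le1\Big\}.
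$$

*The event is unlikely under $\theta+w$.* On $E$, Cauchy–Schwarz gives $\sum_t\langle A_t,w\rangle\le\sqrt n$. Hence, by Lemma 3,

$$
\sum_{t=1}^n\big(J(\theta+w)-\langle A_t,\theta+w\rangle\big)\;\ge\; nJ(\theta+w)-nJ(\theta)-\sqrt n\;\ge\;12C\sqrt n\qquad\text{on }E.
$$

The left side is always nonnegative, and by (2) its mean under $\mathbb P_{\theta+w}$ is at most $C\sqrt n$. Markov's inequality gives $\mathbb P_{\theta+w}(E)\le\frac1{12}$.

*The event is therefore unlikely under $\theta$.* The algorithm's rule for choosing actions does not depend on the parameter. So the density of $\mathbb P_\vartheta$ with respect to $\mathbb P_0$ is a product of Gaussian likelihood ratios,

$$
p_\vartheta=\exp\Big(\sum_{t=1}^nY_t\langle A_t,\vartheta\rangle-\tfrac12\vartheta^\top V_n\vartheta\Big).
$$

It follows that $p_\theta^2=e^{w^\top V_nw}\,p_{\theta+w}\,p_{\theta-w}$. By the definition of $E$ and Cauchy–Schwarz,

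$$
\mathbb P_\theta(E)\le\sqrt e\int_E\sqrt{p_{\theta+w}\,p_{\theta-w}}\;d\mathbb P_0\le\sqrt{e\,\mathbb P_{\theta+w}(E)\,\mathbb P_{\theta-w}(E)}\le\sqrt{e/12}<\tfrac12 .
$$

Thus $w^\top\bar G_nw=\mathbb E_\theta[w^\top V_nw]\ge\mathbb P_\theta(E^c)>\frac12$. ∎

**Remark.** A perturbation parallel to $\theta$ does not move the optimal arm. A proof that separates near-optimal arms must rule out such directions, and this is what the Davis–Kahan theorem does in the original argument. Lemma 3 covers these directions along with all the others.

## 3 MORE GENERAL ACTION SPACES

### 3.1 Surfaces With Continuous Hessian

The proof of Lemma 3 does not use the constancy or definiteness of the Hessian, or the uniqueness of $x^*$. The same argument therefore proves the following.

**Theorem 4.** *Let $x^*$ be an optimal arm for $\theta$. Suppose that $\mathcal X$ contains $\{x\in U:f(x)=f(x^*)\}$, where $f$ is $C^2$ on an open neighbourhood $U$ of $x^*$ and satisfies (1). Then the conclusion of Theorem 1 holds.*

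When the Hessian is positive definite but not constant, Banerjee et al. state a rate $\Omega(n^s)$ for some $s\in(0,\frac12]$. Under (1), Theorem 4 gives $s=\frac12$. For example, it applies to the unit $\ell_p$ sphere for $2\le p<\infty$, since $f(x)=\sum_i|x_i|^p$ is $C^2$ and $\langle\nabla f(x),x\rangle=p$ on that sphere. This agrees with the prior-averaged result of Güçlü and Bose (2024).

### 3.2 Sub-Level Sets

If $\mathcal X=\{f\le c\}$ with $f$ of class $C^2$ and $\theta\ne0$, no interior point is optimal. So $f(x^*)=c$, and Theorem 4 applies whenever (1) holds. The algorithm is free to play interior points.

## 4 CONCLUSION

The $\sqrt n$ eigenvalue bound follows from the quadratic growth of the optimal value and one change of measure. Beyond non-degeneracy, the only geometric input is that the surface falls away from the optimal arm at most quadratically. Like the original theorem, our result concerns the expected design matrix. It does not give a high-probability bound on $\lambda_{\min}(V_n)$, because the proof fixes the direction $w$ in advance.

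## A NON-DEGENERATE SURFACES (PROOF OF LEMMA 3)

### A.1 The General Case

We step from $x^*$ in the direction $w$ and rescale back onto the surface.

*Proof.* By (1), the derivative of $f(sy)$ in the scalar $s$ is nonzero at $(s,y)=(1,x^*)$. The implicit function theorem gives a $C^2$ function $s(y)$, defined near $x^*$, with $s(x^*)=1$ and $s(y)y\in\mathcal X$. The gap

$$
g(y)=J(\theta)-\langle s(y)y,\theta\rangle
$$

is $C^2$, nonnegative, and zero at $x^*$, so $\nabla g(x^*)=0$. By Taylor's theorem and continuity, there are $K,\delta>0$ such that

$$
g(y)\le K\|y-x^*\|^2\quad\text{and}\quad s(y)\ge\tfrac12\qquad\text{for }\|y-x^*\|\le\delta .
$$

Let $\|w\|\le\rho:=4K\delta$ with $\langle x^*,w\rangle\ge0$, and take $y=x^*+w/(4K)$. Then $\langle y,w\rangle\ge\|w\|^2/(4K)$. Evaluating the reward of the arm $s(y)y$ gives

$$
J(\theta+w)\ge J(\theta)-g(y)+s(y)\langle y,w\rangle\ge J(\theta)-\frac{\|w\|^2}{16K}+\frac{\|w\|^2}{8K}.
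$$

This is the claim with $\kappa=1/(16K)$. ∎

### A.2 Explicit Constants

This subsection only evaluates $\kappa$ and is not needed for Theorem 1.

**Centred ellipsoids.** Let $\mathcal X=\{x^\top M^{-1}x=1\}$ with $M\succ0$, and let $\theta\ne0$. Then $J(\vartheta)=\|\vartheta\|_M$ and $x^*=M\theta/\|\theta\|_M$. If $\langle x^*,w\rangle\ge0$, then

$$
J(\theta+w)^2\ge J(\theta)^2+\lambda_{\min}(M)\|w\|^2 .
$$

Since $\sqrt{1+z}\ge1+z/3$ on $[0,1]$, we may take $\kappa=\lambda_{\min}(M)/(3\|\theta\|_M)$ and $\rho=\|\theta\|$.

**LCH surfaces.** Let $b=\nabla f(x^*)$ and $H=\nabla^2f(x^*)$, and let $\phi$ be the angle between $b$ and $x^*$. Arms $x$ near $x^*$ satisfy $\langle b,x^*-x\rangle=\frac12\|x-x^*\|_H^2$, and $\theta$ is parallel to $b$ by the Lagrange condition. Hence

$$
g(y)\le\frac{\|\theta\|\|H\|}{2\|b\|}\,\|s(y)y-x^*\|^2 .
$$

The derivative of $y\mapsto s(y)y$ at $x^*$ is $I-x^*b^\top/\langle b,x^*\rangle$, which has norm at most $2/|\cos\phi|$. For small enough $\delta$ we may therefore take

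$$
K=\frac{3\|\theta\|\|H\|}{\|b\|\cos^2\phi},\qquad \kappa=\frac{\|b\|\cos^2\phi}{48\|\theta\|\|H\|}.
$$

## B DEGENERATE SURFACES (PROOF OF PROPOSITION 2)

We use the optimistic algorithm. Its squared gaps have a polylogarithmic sum, as observed by Dani et al. (2008). We first derive the version of this fact that we need.

*Proof.* The set $\mathcal X$ is compact. Let $L\ge1$ bound the norms of its arms, and put $W_t=L^2I+V_t$ and $\hat\theta_t=W_t^{-1}\sum_{i\le t}Y_iA_i$. We use two results of Abbasi-Yadkori et al. (2011). By their Theorem 2, if $\|\vartheta\|\le S$, then with $\mathbb P_\vartheta$-probability at least $1-\delta$,

$$
\|\hat\theta_t-\vartheta\|_{W_t}\le\sqrt{2\log(1/\delta)+\log\det(W_t/L^2)}+LS .
$$

By their Lemma 11, on every trajectory,

$$
\sum_{t=1}^n\|A_t\|^2_{W_{t-1}^{-1}}\le2\log\det(W_n/L^2).
$$

Note also that $\det(W_t/L^2)\le(1+t)^d$.

Set $\beta_t=\sqrt{(d+4)\log t}+LS$, and let $A_t$ maximise $\langle x,\hat\theta_{t-1}\rangle+\beta_t\|x\|_{W_{t-1}^{-1}}$ over $\mathcal X$. Taking $\delta=t^{-2}$, we have with probability at least $1-t^{-2}$

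$$
J(\vartheta)\le\langle A_t,\hat\theta_{t-1}\rangle+\beta_t\|A_t\|_{W_{t-1}^{-1}}\le\langle A_t,\vartheta\rangle+2\beta_t\|A_t\|_{W_{t-1}^{-1}} .
$$

The gap $\Delta_t=J(\vartheta)-\langle A_t,\vartheta\rangle$ never exceeds $2LS$. Therefore, uniformly over $\|\vartheta\|\le S$,

$$
\mathbb E_\vartheta\sum_{t=1}^n\Delta_t^2\le8d\beta_n^2\log(1+n)+4L^2S^2\sum_{t\ge1}t^{-2}=O(\log^2n). \tag{3}
$$

Cauchy–Schwarz gives $R_n(\vartheta)=O(\sqrt n\log n)$. Now take $\vartheta=\theta$. There are two ways for (1) to fail.

**Case I: $\nabla f(x^*)\ne0$.** Near $x^*$ the set $\mathcal X$ is a hypersurface, so it has more than one point, and uniqueness of $x^*$ forces $\theta\ne0$. By the Lagrange condition, $\theta$ is parallel to $\nabla f(x^*)$. The failure of (1) then gives $J(\theta)=\langle x^*,\theta\rangle=0$. Hence $\langle A_t,\theta\rangle=-\Delta_t$, and (3) gives $\theta^\top\bar G_n\theta=O(\log^2n)$.

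**Case II: $\nabla f(x^*)=0$.** The Hessian is positive definite, so $x^*$ is a strict local minimum of $f$ and hence an isolated point of $\mathcal X$. By compactness and the uniqueness of $x^*$, there is an $\varepsilon>0$ such that every other arm has gap at least $\varepsilon$. For a unit vector $u\perp x^*$ we then have $|\langle A_t,u\rangle|\le L\Delta_t/\varepsilon$, and (3) gives $u^\top\bar G_nu=O(\log^2n)$.

In both cases $\lambda_{\min}(\bar G_n)=O(\log^2n)$. ∎
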